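# Infinitely Many Maximal Decidable Extensions of Guarded TGDs by Rule Shapes: The Balanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tuple-generating dependencies (TGDs) with conjunctive heads and without constants or equality. A *shape language* is a set of such rules that is closed under changing the relation symbol of any atom. We determine all shape languages that contain the guarded TGDs and have decidable conjunctive query answering. They are those contained in one of the pairwise incomparable classes $\mathrm{BAL}_2,\mathrm{BAL}_3,\dots,\mathrm{BAL}_\infty$, which balance the cycles that bodies test against the paths that heads create. Each of these classes is finitely controllable, and its query answering problem is 2ExpTime-complete, with polynomial data complexity. In every other shape language containing the guarded TGDs, one fixed rule set makes both unrestricted and finite query answering undecidable.

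## 1 Introduction

An ontological database consists of facts $D$ and a set $\Sigma$ of TGDs. A query is entailed if it holds in all models of $D\cup\Sigma$. Entailment is undecidable in general [6], which has led to syntactic classes such as the weakly-acyclic [10], guarded [8], frontier-guarded [3], sticky [9] and shy [19] TGDs.

A second line of work combines these conditions. It has produced the glut-guarded [18] and tame [13] classes, guarded languages with cross products [7], and the triguarded fragment [16]. Asuncion and Zhang [2] proposed a common explanation: trouble arises when composing rules brings together two nulls that are joined by a path but by no guard. Their triangularly-guarded class does not in fact ensure decidability (Example 2). Their idea, however, suggests asking *exactly which* unguarded rules can be added to the guarded ones.

Since databases are finite, one also wants entailment over finite models to agree with unrestricted entailment. This *finite controllability* is known for inclusion dependencies [22] and for guarded [5], sticky [12], shy [1] and tame [14] rules. It does not follow from decidability, and it fails even for bounded-treewidth rule sets [20].

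The following example shows that the answer to our question is quantitative, and depends on heads as well as bodies.

**Example 1.** For $d\ge1$ and $n\ge3$ consider
$$\begin{aligned}
\alpha_d:\quad & p(x)\wedge p(y)\to\exists z_1\dots z_{d-1}\ r(x,z_1)\wedge r(z_1,z_2)\wedge\dots\wedge r(z_{d-1},y),\\
\beta_n:\quad & r(x_1,x_2)\wedge r(x_2,x_3)\wedge\dots\wedge r(x_n,x_1)\to p(x_1).
\end{aligned}$$
Allow all guarded TGDs and all rules obtained from these two by changing relation symbols. By Theorem 2, query answering is decidable if and only if $n\le d+1$.

We give such a criterion for every shape language containing the guarded TGDs. We also show that, for these languages, decidability, decidability in the finite, and finite controllability coincide.

The closest earlier results concern the two ends of our hierarchy. The class $\mathrm{BAL}_\infty$ lies in the clique-guarded negation fragment, whose decidability and finite model property are known [4]. The class $\mathrm{BAL}_2$ contains guarded rules with binary cross products, a combination studied in [7,16]. The new content is the intermediate classes and the completeness of the list. Our proof uses the finite controllability of joinless rules [12]. It also borrows truncated Skolem terms from [22,5], and random models from [15] (see also [11,16]).

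Section 2 fixes notation, Section 3 defines the balanced classes, and Section 4 states and proves the results.

## 2 Preliminaries

### 2.1 Basic notions and notations

Relation symbols have positive arity. The *graph* of a set of atoms joins two distinct terms if they occur in a common atom. Adjacency, distance, components and cliques refer to this graph, and cliques are non-empty. A *database* is a finite non-empty set of ground atoms. A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of atoms. Rules and queries contain neither constants nor equality.

### 2.2 TGDs, BCQ-Ans and Chase

A TGD $\sigma$ has the form $B\to\exists Z\,H$, where the body $B$ and the head $H$ are conjunctions of atoms. Its *frontier* $X$ is the set of variables that occur in both. It is *guarded* if one body atom contains all body variables. It is *joinless* if no variable occurs twice in its body.

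A *piece* of $\sigma$ is a rule with the same body whose head is a maximal set of atoms of $H$ connected through existential variables. A head atom without existential variables forms a piece by itself. Every rule is equivalent to the set of its pieces.

*BCQ-Ans* asks whether $D\cup\Sigma\models Q$, and *finite BCQ-Ans* asks the same over finite models. We call $\Sigma$ *finitely controllable* if the two answers agree for every $D$ and every finite union $Q$ of BCQs. In that case BCQ-Ans under $\Sigma$ is decidable, by enumerating proofs and finite models.

The *chase* applies every rule once to every match of its body, using fresh nulls as witnesses. Its result is a model that satisfies exactly the entailed queries.

**Theorem 1** (Gogacz and Marcinkowski [12]). *Every finite set of joinless TGDs with single-atom heads is finitely controllable.*

The rules in [12] have at most one existential variable. Several can be introduced one at a time through auxiliary relations.

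A *shape language* is a set of TGDs closed under renaming variables and under replacing the relation symbol of any one atom by any symbol of the same arity. Linear, guarded, frontier-guarded, joinless and Datalog rules are examples. Problems for a language $\mathcal L$ take a finite $\Sigma\subseteq\mathcal L$ as part of the input.

### 2.3 Winding numbers

Let $K$ be a finite connected set of atoms. A map from its variables to $\mathbb Z$, or to $\mathbb Z_n$ with $n\ge3$, is *tight* if on each atom its values lie in some $\{i,i+1\}$. A tight map into $\mathbb Z_n$ *winds* if it is not the reduction of a tight map into $\mathbb Z$. The *winding number* $w(K)$ is the largest $n$ for which a winding map exists, and is $2$ if there is none.

**Lemma 1.**

(a) *Two tight integer maps on $K$ that agree modulo $n\ge3$ differ by a constant.*

(b) *The number $w(K)$ is finite, and a winding map into $\mathbb Z_n$ exists whenever $3\le n\le w(K)$.*

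(c) *It does not increase when two adjacent variables are identified, or when a connected proper subset $P$ of the atoms is replaced by one atom on the variables that $P$ shares with the rest.*

*Proof.* (a) Along an edge, the difference of the maps changes by at most $2$ and by a multiple of $n$.

(b) A tight map gives each step of a walk a displacement $-1$, $0$ or $1$. It winds exactly when some closed walk, and hence some simple cycle, has non-zero total displacement. Such a cycle has length at least $n$. Merging two consecutive residues preserves the number of turns of every closed walk.

(c) Take a tight map into $\mathbb Z_n$ on the new set. Pull it back to $K$, in the second case giving the private variables of $P$ the value of some shared variable. Suppose the result has a tight integer lift. In the first case the lift is equal on the two identified variables. In the second case it takes at most two consecutive values on $P$, by (a). So the original map lifts too. ∎

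A guarded body has winding number $2$, and a cycle of $n\ge 3$ binary atoms has winding number $n$. A body with a chordal graph has winding number at most $3$.

## 3 Balanced TGDs

We begin with the pattern that must be excluded.

**Example 2 (*Bridges*).** A *bridge* is a rule
$$a(x,v)\wedge b(v,y)\to\exists u_1\dots u_{m-1}\ \varepsilon(x,u_1)\wedge\varepsilon(u_1,u_2)\wedge\dots\wedge c(u_{m-1},y),\tag{1}$$
where $m\ge2$ and all head atoms but the last use the symbol $\varepsilon$. It closes an unguarded triangle on $x,v,y$, with a path as the third side. Section 4.4 shows that BCQ-Ans is undecidable for bridges together with a few guarded rules, and in all of these rules each head atom has at most one body variable.

That last property is inherited by every pair in the extension $\Sigma^+$ of [2], because the existential variables of the rule applied last are renamed apart and never enter the body. A recursive triangular-component in the sense of [2] needs a head atom with two body variables. These rule sets are therefore triangularly-guarded, and the decidability and finite model claims of [2] fail as stated. We use no result of that paper.

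### 3.1 Blocks, links and groups

A language can contain no bridge and still simulate one, by letting one rule test a cycle through the head of another. The next definition measures this.

**Definition 1 (*Blocks, links and groups*).** Let $\sigma$ have a single piece, and let $\ell\in\{2,3,\dots,\infty\}$.

- A component of the body is *active* if it meets the frontier, and *passive* otherwise. The frontier variables of an active component form a *block*. The *weight* of a block is the largest distance in the body between two of its variables.
- For $x,y$ in different blocks, $\delta(x,y)$ is the length of a shortest path from $x$ to $y$ in the head whose interior variables are existential. If $\delta(x,y)\le\ell$, then $\{x,y\}$ is a *link* of *weight* $\ell-\delta(x,y)$.
- The *groups* are the classes of the equivalence relation on the frontier generated by blocks and links.

A cycle of length $\ell$ that follows a link of weight $s$ has $s$ edges to spare. It can use them to check that $x$ and $y$ are joined by a path of length $s$ in the data.

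### 3.2 Balanced TGDs

**Definition 2 (*Balanced TGDs*).** A TGD is *$\ell$-balanced* if in each of its pieces:

1. every active component has winding number at most $\ell$; and
2. in every group, the weights of all blocks and links sum to at most $1$.

We write $\mathrm{BAL}_\ell$ for the set of $\ell$-balanced TGDs.

Each $\mathrm{BAL}_\ell$ is a shape language containing the guarded TGDs. The class $\mathrm{BAL}_2$ also contains all rules with at most two body variables. The class $\mathrm{BAL}_\infty$ consists of the rules in which the frontier of each piece is empty or a clique of the body.

A *unit* is a block or link of weight $1$. In a balanced piece, blocks are cliques, links have weight $0$ or $1$, and each group has at most one unit.

**Lemma 2.** *In an $\ell$-balanced piece, if $x,y$ lie in different blocks and their distance in the head is at most $\ell$, then this distance is $\delta(x,y)$.*

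*Proof.* Cut a shortest path at its frontier variables. Some segment joins different blocks, so it has length at least $\ell-1$. If there were another segment, the two would have lengths $\ell-1$ and $1$, and would give two units in one group. ∎

## 4 Main Results and Concluding Remarks

**Theorem 2 (*Classification*).** *For a shape language $\mathcal L$ containing the guarded TGDs, the following are equivalent:*

1. *$\mathcal L\subseteq\mathrm{BAL}_\ell$ for some $\ell\in\{2,3,\dots,\infty\}$;*
2. *BCQ-Ans is decidable for $\mathcal L$;*
3. *finite BCQ-Ans is decidable for $\mathcal L$;*
4. *every finite subset of $\mathcal L$ is finitely controllable.*

*The classes $\mathrm{BAL}_\ell$ are pairwise incomparable, so they are exactly the maximal such languages.*

The theorem follows from the next two.

**Theorem 3 (*Finite models and complexity*).** *Every finite subset of $\mathrm{BAL}_\ell$ is finitely controllable. BCQ-Ans for $\mathrm{BAL}_\ell$ is 2ExpTime-complete, and is in PTime when the rules and the query are fixed.*

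**Theorem 4 (*Undecidability*).** *Let $\mathcal L$ be a shape language containing the guarded TGDs, and let $\ell$ be the supremum of the winding numbers of its active components. If $\mathcal L\not\subseteq\mathrm{BAL}_\ell$, there are a fixed finite $\Sigma\subseteq\mathcal L$ and a fixed one-atom BCQ for which both BCQ-Ans and finite BCQ-Ans are undecidable.*

*Proof of Theorem 2.* By Theorem 3, (1) implies the other statements. If (1) fails, Theorem 4 refutes (2) and (3), and hence (4). For $\ell<\ell'$, the rule $\alpha_{\ell-1}$ lies in $\mathrm{BAL}_\ell\setminus\mathrm{BAL}_{\ell'}$, and $\beta_{\ell+1}$ lies in $\mathrm{BAL}_{\ell'}\setminus\mathrm{BAL}_\ell$. ∎

The lower bound in Theorem 3 holds already for guarded TGDs [8]. Sections 4.1–4.3 prove the rest of that theorem, and Section 4.4 proves Theorem 4.

### 4.1 Types

Fix $D$, a finite $\Sigma\subseteq\mathrm{BAL}_\ell$ split into pieces, and a union $Q$ of BCQs. We may assume that $\ell$ is finite, since a finite subset of $\mathrm{BAL}_\infty$ lies in $\mathrm{BAL}_\ell$ for all large $\ell$.

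We first remove passive components. Start with the rules that have none. Whenever all passive components of a further rule are entailed by $D$ and the rules collected so far, collect that rule with these components deleted. The final set $\Sigma_0$ follows from $D\cup\Sigma$. A model of $D\cup\Sigma_0$ that satisfies no unentailed passive component is a model of $\Sigma$, and the chase of $D\cup\Sigma_0$ is such a model. So we may replace $\Sigma$ by $\Sigma_0$, adding those components to $Q$ as disjuncts. This takes polynomially many entailment tests.

Let $k\ge3$ bound all arities, and the numbers of atoms and variables in each rule and each disjunct of $Q$. We regard $D$ as one more rule, with an empty body and with its constants existentially quantified. This rule is exempt from the bound $k$. A model of it becomes a model containing $D$ after duplicating elements, which changes no equality-free sentence.

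Until Section 4.3 we assume

$$(\ast)\qquad \ell\ge3,\ \text{or no rule has a link.}$$

In particular, no head atom meets two blocks.

A *small query over a set $S$* is an existentially quantified conjunction with at most $k$ atoms, at most $k$ quantified variables, and parameters from $S$. A *type* is a set of small queries over a set of at most $k$ elements. The type of a subset of a structure consists of the small queries true of it.

A *kind* $\kappa$ consists of a rule $\sigma$, a surjection $q$ from its frontier onto a disjoint union of *parts* $S_1,\dots,S_j$, and a type $t_i$ over each part $S_i$. We require that $q$ send each block into one part. The type of that part must contain the block's body component, with $q$ applied to the block and the other variables quantified. Extend $q$ by the identity on $Z$. Let $G_\kappa$ be the graph of $q(H)$ with each part made a clique.

**Lemma 3.** *One can compute a set $\mathcal T$ of types, closed under renaming, and for each kind $\kappa$ with types in $\mathcal T$ a finite structure $W_\kappa\supseteq q(H)$, such that:*

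- (C1) *each part $S_i$ has type $t_i$ in $W_\kappa$;*
- (C2) *every clique of $G_\kappa$ with at most $k$ elements has its type in $\mathcal T$;*
- (C3) *in every model of $D\cup\Sigma$, every assignment of the parts that satisfies $t_1,\dots,t_j$ extends to a homomorphism from $W_\kappa$.*

*Proof.* Maintain a set $\Theta$ of implications $t\Rightarrow\psi$, from a type to a small query, that are valid in all models of $D\cup\Sigma$. It is initially empty and is kept closed under renaming. Start with $\mathcal T=\emptyset$, and process each kind whose types lie in $\mathcal T$.

To build $W_\kappa$, take $q(H)$ and attach to each $S_i$ a fresh copy of every query in $t_i$. While some clique of $G_\kappa$ of size at most $k$ violates an implication of $\Theta$, attach a copy of its conclusion. This gives (C3). If (C1) holds, add the types of these cliques to $\mathcal T$. By induction, every type in $\mathcal T$ is closed under $\Theta$ and satisfiable in every model.

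If (C1) fails, some $S_i$ satisfies a small query $\psi\notin t_i$. The other types of $\kappa$ are satisfiable in every model, so $t_i\Rightarrow\psi$ is valid by (C3). It is not in $\Theta$, because $t_i$ is closed under $\Theta$. Add it and restart from $\mathcal T=\emptyset$. There are finitely many implications, so the procedure terminates. ∎

Write $\mathrm{tp}_\kappa$ for types in $W_\kappa$. Let $J$ consist of the joinless rules
$$\begin{aligned}
P_{t_1}(S_1)\wedge\dots\wedge P_{t_j}(S_j)&\to\exists Z\ C_\kappa(S_1,\dots,S_j,Z),\\
C_\kappa(S_1,\dots,S_j,Z)&\to P_{\mathrm{tp}_\kappa(T)}(T),\\
P_t(T)&\to\alpha .
\end{aligned}$$
In the second line, $T$ ranges over the cliques in (C2), listed in every order. In the third, $\alpha$ ranges over the quantifier-free atoms in $t$.

By (C3), every model of $D\cup\Sigma$ expands to a model of $J$: interpret $P_t$ by the tuples satisfying $t$, and $C_\kappa$ by the homomorphisms from $W_\kappa$. Hence $J\models Q$ implies $D\cup\Sigma\models Q$. Section 4.2 shows that if $J\not\models Q$, then $D\cup\Sigma$ has a finite model in which $Q$ is false.

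This also gives the upper bounds. Let $s$ be the number of small queries over a $k$-element set. With $r$ relation symbols, $s\le(rk)^{\mathrm{poly}(k)}$. Computing $J$ takes time $(2^s|\Sigma||D|)^{\mathrm{poly}(k)}$.

To decide $J\models Q$, take the $P$-atoms produced by the database rule as the data, and use backward chaining [17]. A step with a joinless single-head rule never increases the number of occurrences of repeated variables. An atom with no repeated variable only asks whether its relation is non-empty, which propositional Horn reasoning decides. What remains is a reachability problem among queries with at most $k^2$ atoms, solvable within the same time bound. That bound is doubly exponential in general and polynomial in $|D|$.

### 4.2 Finite models

Suppose $J\not\models Q$. An *instance* of a kind $\kappa$ is an assignment $e$ that makes $C_\kappa$ true. Its *arguments* are the images of the parts, and its *witnesses* are the images of $Z$. Write $e\prec e'$ if a witness of $e$ is an argument of $e'$.

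By Theorem 1, $J$ has a finite model $M$ in which $Q$ is false and:

- (M1) $\prec$ has no cycle of length at most $k$;
- (M2) every instance is injective on $Z$;
- (M3) every element satisfies at most one unary relation $P_t$.

Indeed, the violations form a finite union of BCQs, and none holds in the chase of $J$. For (M1) and (M2), this is because witnesses are fresh. For (M3), induction using (C1) shows that every $P$-atom of the chase restricts, at each argument, to the type with which that element was created. We say that $M$ *records* a type over some of its elements if the corresponding $P$-atom holds.

**Cells.** We define finite graphs $V_n$, with maps $\iota:V_n\to M$ and $\pi:V_n\to V_{n-1}$. Let $V_0$ be the domain of $M$, with $\iota$ the identity.

A *cell* of level $n\ge1$ is a pair $c=(e,h)$. Here $e$ is an instance in $M$, of a kind $\kappa$, and $h:X\to V_{n-1}$ satisfies $\iota h=eq$. We impose three conditions, in which faces and labels of lower levels are as defined below.

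- (A1) If $x,y$ are linked or lie in one block, and $\iota h(x)=\iota h(y)$, then $q(x)=q(y)$.
- (A2) If $n\ge2$, then $h$ maps each block onto a face.
- (A3) Let $n\ge2$, and let $Y$ be a link of weight $1$ or a non-empty subset of a block. If the projection $T$ of $h(Y)$ to $V_1$ is a face, then $q(Y)$ lies in one part and $\mathrm{lab}(T)=e(\mathrm{tp}_\kappa(qY))$.

Applying $e$ to a type means applying it to the parameters.

The vertices of $V_n$ are the pairs $(c,z)$ with $z\in Z$, and $\iota(c,z)=e(z)$. Put $\pi((e,h),z)=((e,\pi h),z)$ for $n\ge2$, and $\pi=\iota$ for $n=1$. There are two sorts of edges.

- The *siblings* $(c,z)$ and $(c,z')$ are adjacent if $z,z'$ are adjacent in $H$.
- A vertex $v\in V_n$ is adjacent to $(c,z)$ if $\pi(v)=h(x)$ for some $x\in X$ adjacent to $z$ in $H$. We call $v$ a *parent* of $(c,z)$, *attached via $x$*.

The instance of a parent precedes the instance of its child under $\prec$. By (M1) and (M2), each edge has exactly one sort, and $\iota$ is injective on cliques. For $n\ge2$, the map $\pi$ preserves edges and their sorts.

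**Faces and labels.** Suppose $\ell=2$. By $(\ast)$, each existential variable is adjacent to at most one block. Call a triangle *twisted* if it consists of two siblings and a common parent attached to them via different blocks. For $\ell\ge3$, no triangle is called twisted.

A *face* is a clique of at most $k$ vertices with no twisted triangle. For $n\ge2$, a clique is a face exactly when its projection is. In particular, $\pi$ maps cells to cells.

Among the cells of a face $T$, exactly one is $\prec$-maximal. Call it the *top cell* $c=(e,h)$. All vertices of $T$ outside $c$ are parents of all vertices of $T$ in $c$. Define $\lambda(c,z)=z$, and $\lambda(v)=q(x)$ for a parent $v$ attached via $x$.

This does not depend on the choice of $x$. Two choices have the same image under $h$ and are at distance at most $3$ in $H$. They are therefore linked or in one block, where for $\ell=2$ we use that $T$ has no twisted triangle. So (A1) applies.

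We have $e\lambda=\iota$. Define the *label*
$$\mathrm{lab}(T)=e(\mathrm{tp}_\kappa(\lambda T)).$$
For $n\ge2$, a face and its projection have the same label.

For a cell of level $n\ge2$, call a link $\{x,y\}$ *realised* if the distance between $h(x)$ and $h(y)$ in $V_{n-1}$ is at most its weight. The *clusters* of the cell are the classes generated by blocks and realised links.

**Lemma 4.** *Let $A$ be a non-empty subset of a cluster. Then $h(A)$ is a face, $q(A)$ lies in one part, $h$ and $q$ identify the same variables of $A$, and $\mathrm{lab}(hA)=e(\mathrm{tp}_\kappa(qA))$. In each group, $h$ is constant on all clusters but at most one.*

*Proof.* Let the core of a cluster be its unit, if it contains a block or realised link of weight $1$. Otherwise let it be any one of its variables. Every variable of the cluster is joined to the core by realised links of weight $0$. Along these, $h$ is constant, and so is $q$ by (A1). For subsets of the core, the assertions follow from (A1)–(A3) and the injectivity of $\iota$ on faces. Finally, a group has at most one unit. ∎

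**Lemma 5.** *Let $T$ be a face of level $n\ge2$.*

(a) *The variables via which the parents in $T$ are attached to its top cell lie in one cluster.*

(b) *$M$ records $\mathrm{lab}(T)$ and its restriction to each element. This also holds for vertices and edges of $V_1$.*

(c) *The label of a non-empty subset of $T$ is the restriction of $\mathrm{lab}(T)$.*

*Proof.* (a) Two variables for the same parent lie in one block or form a realised link, as above. For two different parents, choose $x,x'$ adjacent to the same $z$. If they lie in different blocks, then $\delta(x,x')=2$, so $\ell\ge3$ and they form a link of positive weight. It is realised, because $h(x)$ and $h(x')$ are adjacent.

(b) By (a) and Lemma 4, $\lambda(T)$ is a clique of $G_\kappa$. For at most two vertices this is immediate. Now use the second rule of $J$.

(c) If the subset meets the top cell, this is the definition. Otherwise apply (a) and Lemma 4 to its projection. ∎

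**Labels are closed under bodies.** A *chunk* is a conjunctive query with at least one free variable. Let $K$ be a conjunction of chunks with disjoint quantified variables, having at most $k$ atoms and $k$ variables in all. For connectivity, cliques and winding numbers, regard each chunk as one atom on its free variables.

A *match* of $K$ in $V_n$ is a map $\mu$ on the free variables. It must send the free variables of each chunk onto a face whose label contains that chunk, instantiated by $\iota\mu$.

**Lemma 6.** *Let $K$ be connected, with $w(K)\le\ell$ and with $p$ free variables. Let $\mu$ be a match in $V_n$, where $n\ge p+2$, and let $Y$ be a clique of $K$. Then $\mu(Y)$ is a face. Its label contains $K$, with $Y$ instantiated by $\iota\mu$ and all other variables quantified.*

*Proof.* We use induction on $p$. By (M1), choose a $\prec$-maximal cell $c=(e,h)$ among those in the image of $\mu$. Choose a component of the set of variables mapped into $c$, and call its members *inner*. Write $\mu(b)=(c,z_b)$ for inner $b$.

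Let $P$ be the set of chunks containing an inner variable. Call the other variables of $P$ *ports*. By maximality of $c$, ports are mapped to parents of vertices of $c$. An *attachment* is a pair $(v,x)$ such that $\mu(v)$ is attached via $x$ to $\mu(b)$, for an inner $b$ sharing a chunk with $v$. Attachments that arise in one chunk lie in one cluster, by Lemma 5(a).

Let $R_1,R_2,\dots$ be the components of $K\setminus P$, and let $U_i$ be the set of ports in $R_i$.

*Claim. If $(v,x)$ and $(v',x')$ are attachments, and $v=v'$ or both ports lie in one $R_i$, then $x$ and $x'$ lie in one cluster.*

Suppose not. We choose a union $A$ of clusters containing exactly one of $x,x'$, and a function $f:V_{n-1}\to\{0,1,2\}$.

- If $x,x'$ lie in different groups, let $A$ be the group of $x$, and let $f=0$.
- Otherwise, by Lemma 4, $h$ has a constant value $a$ on the cluster of one of them. Let $A$ be that cluster, and let $f(u)=\min(\mathrm{dist}(a,u),2)$.

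For $y\in X$ put $f'(y)=f(hy)+(\ell+1)[y\in A]$, where the bracket is $1$ or $0$. We check that $|f'(y)-f'(y')|$ is at most the distance $d_H(y,y')$ in the head.

In the first case this holds because different groups are at distance more than $\ell$, by Lemma 2. In the second case $f'$ is constant on $A$. Outside $A$ its values differ by at most $2$, and by at most $1$ on adjacent variables, which lie in one block. For $y\in A$ and $y'\notin A$ we need $d_H(y,y')+f(hy')\ge\ell+1$. This is clear if $d_H(y,y')>\ell$. Otherwise $\{y,y'\}$ is an unrealised link of weight $\ell-d_H(y,y')\le1$, and $f(hy')$ exceeds that weight.

Hence $u\mapsto\min_{y\in X}\big(f'(y)+d_H(y,u)\big)$ extends $f'$ to all variables of $H$, and changes by at most $1$ along each edge.

Define $g$ modulo $\ell+1$ by $g(b)=f'(z_b)$ for inner $b$, and $g(v)=f(\pi\mu v)$ for all other variables. On each chunk, $g$ is the reduction of a tight integer map. Outside $P$, take $f\pi\mu$. On a chunk of $P$, take $f'(z_b)$ at each inner $b$, and $f'(y)$ at a port with attachment $y$ in that chunk. This is well defined and tight, because the chunk's attachments lie all inside $A$ or all outside it.

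As $w(K)\le\ell$, the map $g$ has a tight integer lift $\tilde g$. The chunks of $P$ are connected through inner variables. By Lemma 1(a), we may therefore shift $\tilde g$ so that it agrees with the above map on every chunk of $P$. Then
$$\tilde g(v)-f(\pi\mu v)=(\ell+1)[y\in A]$$
for every attachment $(v,y)$. By Lemma 1(a) again, the left side is constant on each $R_i$. This contradicts the choice of $A$, and proves the claim.

Define $\rho(b)=z_b$ for inner variables, and $\rho(v)=q(x)$ for attachments $(v,x)$. This is well defined by the claim and Lemma 4. By the definition of labels, every chunk of $P$ holds in $W_\kappa$ under $\rho$. Moreover, $\pi\mu(U_i)$ is a face with label $e(\mathrm{tp}_\kappa(\rho U_i))$.

Add to $R_i$ a chunk with free variables $U_i$ and no atoms. Since $K\setminus R_i$ is connected, the result has winding number at most $\ell$, by Lemma 1(c). It has fewer than $p$ free variables, and $\pi\mu$ matches it in $V_{n-1}$. Apply the induction hypothesis with the clique $U_i$. It shows that $R_i$, with the variables outside $U_i$ quantified, holds in $W_\kappa$ under $\rho$. So all of $K$ holds in $W_\kappa$ under an extension of $\rho$.

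*Case 1: all variables of $Y$ occur in $P$.* Any two ports of $Y$ share a chunk, so their attachments lie in one cluster. By Lemma 4, their images form a face. By the claim, when $\ell=2$ a port is attached via only one block. Hence the clique $\mu(Y)$ has no twisted triangle. Its label is $e(\mathrm{tp}_\kappa(\rho Y))$, by definition if $Y$ has an inner variable and by Lemma 4 otherwise. The conclusion follows.

*Case 2: some variable of $Y$ does not occur in $P$.* Then $Y$ lies in one component, say $R_1$. Replace $K\setminus R_1$ by a single chunk, namely its conjunction with all variables outside $U_1$ quantified. This chunk holds in $W_\kappa$ under $\rho$, so it belongs to the label of $\pi\mu(U_1)$. Apply Lemma 1(c) and the induction hypothesis to the new conjunction, the match $\pi\mu$ and the clique $Y$. Since $\mu(Y)$ is a clique whose projection is a face, it is a face with the same label. ∎

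**The model.** Let $F$ have domain $V_{k+2}$. Let $R(\bar v)$ hold if the entries of $\bar v$ form a face whose label contains $R(\iota\bar v)$. By Lemma 5(b), $\iota$ is a homomorphism from $F$ to $M$. So $Q$ is false in $F$.

Let $\eta$ match the body of a rule $\sigma$ in $F$. By Lemma 6, each block is mapped onto a face whose label contains the block's component. We define a kind as follows.

- The map $q$ identifies two variables if they lie in one group and have the same value under $\iota\eta$.
- If $Y$ is a unit and the projection of $\eta(Y)$ to $V_1$ is a face, then $q(Y)$ is a part. Its type is read from the label of that face.
- Each remaining point $q(y)$ is a part, with its type read from the label of $\eta(y)$.

By Lemma 5(b) and (M3), the type of the part containing $q(y)$ always restricts at $q(y)$ to the label of $\eta(y)$. So the types contain the components of one-variable blocks too, and we have a kind.

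All these types are recorded in $M$. The first rule of $J$ therefore gives an instance $e$ with $eq=\iota\eta$ on $X$. The pair $c=(e,\pi\eta)$ is a cell: (A1) and (A2) are immediate, and (A3) follows from the construction, Lemma 5(c) and (M3).

Extend $\eta$ by $\eta(z)=(c,z)$. Each head atom meets at most one block. If it has an existential variable, its image is a face with top cell $c$, on which $\lambda\eta=q$. It holds in $F$ because $q(H)\subseteq W_\kappa$. If it has no existential variable, it holds by (A3).

Thus $F$ is a finite model of $D\cup\Sigma$. This proves Theorem 3 under $(\ast)$.

### 4.3 Removing links when $\ell=2$

Let $\Sigma\subseteq\mathrm{BAL}_2$, again without passive components. We move frontier variables apart by giving them *twins*, and later merge the twins.

Introduce binary symbols $\mathsf{tw}$ and $\mathsf{ed}$. Introduce also a unary symbol $A_\psi$ for each connected query $\psi(y)$ with $w(\psi)=2$ and at most $k$ atoms and $k$ variables. Let $\Sigma'$ contain the following rules.

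1. Both implications between $\psi(y)$ and $A_\psi(y)$, and guarded rules that copy $A_\psi$ in both directions along $\mathsf{tw}$.
2. Guarded rules putting every pair of arguments, equal or not, of every atom into $\mathsf{ed}$.
3. $\mathsf{tw}(x,x)\wedge\mathsf{tw}(y,y)\to\exists x'y'\ \mathsf{tw}(x,x')\wedge\mathsf{tw}(y,y')\wedge\mathsf{ed}(x',y')$.
4. A rule $\sigma_\theta$ for each rule $\sigma$, including the database rule, and each idempotent map $\theta:X\to X$ that preserves groups and fixes units pointwise.

To obtain $\sigma_\theta$, replace the component $\psi$ of each one-variable block $\{y\}$ by $A_\psi(y)$. Add $\mathsf{ed}(x,y)$ to the body for each link $\{x,y\}$ of weight $1$, and apply $\theta$. For each remaining frontier variable $y$ outside the units, replace $y$ in the head by a new existential variable $y^\circ$, and add $\mathsf{tw}(y,y^\circ)$ to the head. Finally, add $\mathsf{tw}(z,z)$ to the head for all $z\in Z$.

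The blocks of $\sigma_\theta$ are the old units and these variables $y$. Units of different groups remain at distance at least $3$ in the head. A variable $y$ is adjacent only to $y^\circ$, whose other neighbours are existential. So $\Sigma'$ is $2$-balanced and has no links.

Obtain $Q'$ from $Q$ by replacing each occurrence of a variable $v$ by a new variable $v'$ and adding $\mathsf{tw}(v,v')$. Every model of $D\cup\Sigma$ expands to a model of $\Sigma'$, with $\mathsf{tw}$ as equality and $\mathsf{ed}$ as the full relation. Hence $\Sigma'\models Q'$ implies $D\cup\Sigma\models Q$.

Suppose instead that $\Sigma'\not\models Q'$. Section 4.2 gives a finite model $M$ of $\Sigma'$ in which $Q'$ is false. Call $a$ *real* if $\mathsf{tw}(a,a)$, and call $a'$ a *twin* of a real $a$ if $\mathsf{tw}(a,a')$. By item 1, all twins of $a$ satisfy the same queries $\psi$.

Take $L$ vertices over each real element. The twins of a vertex are those of the element under it. For each pair of distinct vertices $u,v$, independently choose a uniformly random *colour*: a twin $u'$ of $u$ and a twin $v'$ of $v$ with $\mathsf{ed}(u',v')$. Colours exist by item 3.

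For large $L$, some outcome has the following *extension property*. Given at most $k+|\mathrm{dom}(D)|$ vertices and a real element $a$, every possible choice of colours towards these vertices is realised by a further vertex over $a$. Indeed, there are polynomially many requirements in $L$, and each fails with exponentially small probability. Fix such an outcome.

A *chart* on a set of vertices sends each vertex to one of its twins, and agrees with the colours of all pairs in the set. Let $R(\bar u)$ hold in $F$ if $R(\chi\bar u)$ holds in $M$ for some chart $\chi$ on the entries of $\bar u$. A match of $Q$ in $F$ would give a match of $Q'$ in $M$. So $Q$ is false in $F$.

**Lemma 7.** *Let $K$ be a connected set of at most $k$ atoms, with at most $k$ variables and $w(K)=2$. Let $\mu:K\to F$ be a homomorphism and $Y$ a clique of $K$. There are a chart $\chi$ on $\mu(Y)$ and a homomorphism $K\to M$ that equals $\chi\mu$ on $Y$.*

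*Proof.* We use induction on the number of variables. By Lemma 1(c), we may assume that adjacent variables have different images. If $K$ has one variable, each atom holds at some twin, and hence at all twins.

Otherwise, the colour of each edge of $K$ assigns a twin to each of its endpoints. Edges within one atom agree, because that atom has a chart.

Suppose two edges $vv_1$ and $vv_2$ assign different twins to $v$. Map $v$ to $0$. Map to $1$ those neighbours of $v$ whose edge agrees with $vv_1$, and map all other variables to $2$. This is a tight map into $\mathbb Z_3$. A path from $v_1$ to $v_2$ avoiding $v$ would make it wind. So the two edges lie in different biconnected components.

Choose a biconnected component containing $Y$, counting a cut edge as such a component. Its edges consistently assign a twin to each of its variables, and this assignment satisfies its atoms with at least two variables. The remaining atoms form queries $\psi_v(v)$, each attached at one variable $v$. Each has fewer variables, and has winding number $2$ by Lemma 1(c). By induction it holds at some twin of $\mu(v)$, and hence at the assigned twin. ∎

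Let $\eta$ match the body of $\sigma$ in $F$. By Lemma 7, the component of a one-variable block $\{y\}$ holds at all twins of $\eta(y)$. Each larger block has a chart under which its component holds in $M$. For a link of weight $1$, take any chart on its image. This gives an $\mathsf{ed}$-pair.

Choose $\theta$ as follows. Send a variable outside the units to a variable of its group's unit with the same $\eta$-value, if there is one. Otherwise send it to a fixed representative of the variables in its group with that value. The body of $\sigma_\theta$ then holds in $M$, using the charts on the units and real elements elsewhere.

The head of $\sigma_\theta$ gives a homomorphism $\nu:H\to M$. Each $\nu(z)$ is real, and each $\nu(x)$ is a twin of $\eta(x)$. Within a group, variables with equal $\eta$-values have equal $\nu$-values.

Now use the extension property to choose new vertices $\eta(z)$ over $\nu(z)$, one at a time. Give the pair $\eta(z),\eta(u)$ the colour $\nu(z),\nu(u)$, for each neighbour $u$ already placed. These are possible colours by item 2. The demands are consistent, because the frontier neighbours of $z$ lie in one group. Two frontier variables in one head atom lie in a unit, where $\nu$ already agrees with the colours. So $\nu$ provides a chart for every head atom, and $F$ is a model of $D\cup\Sigma$.

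We have also shown that $D\cup\Sigma\models Q$ if and only if $\Sigma'\models Q'$. The reduction produces exponentially many rules and symbols, and increases $k$ polynomially. The number $s$ of Section 4.1 thus stays singly exponential, and both time bounds are preserved. This completes the proof of Theorem 3. ∎

### 4.4 Undecidability

Let $\mathcal L$ and $\ell$ be as in Theorem 4. Some piece $\sigma$ of a rule of $\mathcal L$ has a group of total weight at least $2$.

We use copies of rules of $\mathcal L$ in which every atom has its own new symbol, and we ignore the pieces we do not need. Guarded rules put all arguments of all atoms into a unary relation $\mathsf{dom}$. We supply the body atoms of such copies in two ways.

- To *feed an atom from $\mathsf{dom}$*, derive it from $\mathsf{dom}(u)$ with all arguments equal to $u$.
- To *feed it from a binary relation $r$*, given a division of its variables into two classes, derive it from $r(u,u')$ with $u$ in the first class and $u'$ in the second.

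Both are guarded rules.

**Wiring.** For binary symbols $a,b$ put
$$p_0(x,y):\ x=y,\qquad p_1(x,y):\ a(x,y),\qquad p_2(x,y):\ \exists v\ a(x,v)\wedge b(v,y).$$
Let $O$ be a set of atoms, $A,A'$ sets of variables, and $s\in\{0,1,2\}$. If $s\ge1$, assume that $A$ and $A'$ are disjoint. If $s=2$, assume also that no atom of $O$ meets both.

Give $A$ position $0$, give $A'$ position $s$, and give all other variables position $\min(s,1)$. Feed atoms with positions $\{0,1\}$ from $a$, those with positions $\{1,2\}$ from $b$, and the rest from $\mathsf{dom}$. This *wiring for $p_s$* has two properties.

- If $p_s(x,y)$ holds, then $O$ has a match sending $A$ to $x$ and $A'$ to $y$.
- Suppose $A$ and $A'$ intersect or are connected in $O$, and the atoms of $O$ are derived only by feeding. Then every match sends some variable of $A$ and some variable of $A'$ to a pair satisfying $p_s$. To see this, follow a shortest path from $A$ to $A'$.

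**Lemma 8 (*Cycle tests*).** *Let $d\ge2$, $s\le2$ and $d+s\le\ell$. Finitely many rules of $\mathcal L$, with new auxiliary symbols, entail*
$$r_0(x,u_1)\wedge r_1(u_1,u_2)\wedge\dots\wedge r_{d-1}(u_{d-1},y)\wedge p_s(x,y)\to\mathsf{mark}(u_1).\tag{2}$$
*If $r_1,\dots,r_{d-2}$ are partial injections and the auxiliary symbols are derived only by these rules, they derive $\mathsf{mark}(u_1)$ only when the body of (2) holds.*

*Proof.* Put $n=d+s$. If $n=2$, then (2) is equivalent to a guarded rule. Otherwise, by Lemma 1(b), some rule $\tau\in\mathcal L$ has an active component $K$ with a winding map into $\mathbb Z_n$. Let $v$ be a frontier variable of $K$. Among the winding maps $g$ with $g(v)=1$, choose one for which the component of $v$ in $g^{-1}(1)$ is largest.

Let $I$ be the component of $v$ in $g^{-1}\{1,\dots,d-1\}$, and let $P$ be the set of atoms meeting $I$. On each atom of $P$, the map $g$ has a unique tight lift into $\{0,\dots,d\}$. Let $A$ and $A'$ be the sets of variables that receive $0$ and $d$, respectively, in some atom of $P$.

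We claim that $A$ and $A'$ intersect or are connected in $K\setminus P$. Suppose not. Define $g'=1$ on the variables of $P$. On the components of $K\setminus P$ that meet $A$, put $g'=g+1$. On those that meet $A'$, put $g'=g-d+1$. Then $g'$ is tight.

An integer lift of $g'$ would be constant on $P$. Shifting it back on the other components, and using the above lifts on $P$, would give a lift of $g$. So $g'$ winds. Also, $P$ has a variable outside $I$, since otherwise $P=K$ and $g$ lifts. Hence $g'$ has a larger component at $v$, which is a contradiction.

Feed each atom of $P$ with lifted values $\{i,i+1\}$ from $r_i$, and each atom of $P$ with one value from $\mathsf{dom}$. Wire $K\setminus P$ for $p_s$ between $A$ and $A'$. The assumptions for wiring hold because $g=0$ on $A$ and $g=d$ on $A'$. Feed the other components of $\tau$ from $\mathsf{dom}$. Project a head atom containing $v$ to $\mathsf{mark}(v)$.

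These rules entail (2): send the variables of $I$ with value $i$ to $u_i$, send $A$ to $x$, and send $A'$ to $y$.

Conversely, consider a match of $K$. Since $I$ is connected and $r_1,\dots,r_{d-2}$ are partial injections, all variables of $I$ with value $i$ have one image $u_i$, and consecutive images are related by $r_i$. Every image $x$ of a variable of $A$ satisfies $r_0(x,u_1)$. Every image $y$ of a variable of $A'$ satisfies $r_{d-1}(u_{d-1},y)$. By the claim and the second property of wiring, one such pair satisfies $p_s$. ∎

**A finite chase.** To build finite countermodels we give every element a *value* from a finite set. We then run the chase with nulls named by the rule, the existential variable, and the values of the frontier. The value of a null is determined by its name. This *valued chase* ends in a finite model. Nulls with the same rule and frontier values form a *family*.

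Fix a deterministic Turing machine whose accepted inputs and rejected inputs are recursively inseparable. We construct fixed rules $\Sigma\subseteq\mathcal L$ and a database for each input. For accepted inputs, $\exists x\,\mathsf{Goal}(x)$ will be entailed. For rejected inputs it will have a finite countermodel. This proves Theorem 4.

**Case 1: $\sigma$ has no link with $\delta=1$ and weight at least $2$.**

We find a *track*: a sequence of distinct frontier variables from some $x$ to some $y$. Each step is a link or lies within a block, and no block contains two track variables unless they are consecutive. The steps are assigned lengths that sum to $2$.

If a block has weight at least $2$, take one step between two of its non-adjacent variables. If a link has weight at least $2$, take it as the only step.

Otherwise some group has two units. Among all pairs of distinct units, choose one joined by a shortest, possibly empty, chain of links of weight $0$. Break ties in favour of a pair that includes a block. Extend the chain by one step of length $1$ in each unit, and give the other steps length $0$. By the choice of the pair, this is a track.

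Given symbols $a,b,c$, assign to each step of length $s$ the condition $p_s$. If there are two steps of length $1$, use $b$ in place of $a$ for the second. The conditions together say $\exists v\ a(x,v)\wedge b(v,y)$.

Take a new copy of $\sigma$. If it has no existential variable, follow it by a guarded rule that adds one to its head atom, and regard the result as its head. Every head atom now contains an existential variable. Add the following rules.

- For a step within a block, wire the block's component for the step's condition. Feed all other components from $\mathsf{dom}$.
- For a link step with $\delta\ge2$, project the head atoms along a path defining $\delta$ to binary relations $r_i$. Apply Lemma 8 with the step's condition and a new mark.
- For a link step with $\delta=1$, the length is $1$. A guarded rule checks the condition on a head atom containing both variables, and marks a null of that atom.
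- Guarded rules spread each mark among the existential positions of the head atoms. They derive $\mathsf{ok}$ at the nulls that carry all marks.
- Fix a head path from $x$ to $y$ with a non-empty existential interior. Guarded rules copy its edges to $\varepsilon,\dots,\varepsilon,c$, provided their nulls satisfy $\mathsf{ok}$.

These rules entail a bridge (1).

In a valued chase, the relations $r_i$ between nulls are partial injections, because they stay within families. Marks also stay within families. So if a family satisfies $\mathsf{ok}$, the condition of each step has already been met by elements having the values named by that family.

By the standard simulation [21], the machine gives a finite string rewriting system with rules of the forms $ab\to c$, $ab\to\varepsilon$ and $c\to ab$. Here $\varepsilon$ is the empty word, and longer rules are split using auxiliary letters. The initial word $\omega$ of an accepted input rewrites to $\varepsilon$. The initial word of a rejected input has finitely many descendants, none of them empty.

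Treat the letters and $\varepsilon$ as binary relations. Take a bridge for each rule with a two-letter left side, and for $a\varepsilon\to a$ for each letter $a$. For each rule $c\to ab$, take $c(x,y)\to\exists u\ a(x,u)\wedge b(u,y)$. Add
$$\mathsf{Start}(x)\wedge\varepsilon(x,y)\to\mathsf{Start}(y),\qquad \mathsf{Start}(x)\wedge\mathsf{End}(x)\to\mathsf{Goal}(x).$$
The database is a path spelling $\omega$, from a $\mathsf{Start}$ element to an $\mathsf{End}$ element.

In any model, the bridges for $a\varepsilon\to a$ move letters across $\varepsilon$-edges. So every descendant of $\omega$ is spelled by a path between the two ends. Acceptance therefore entails $\mathsf{Goal}$.

For a rejected input, let $\Lambda$ be the finite set of descendants of $\omega$. Use as values the left quotients $u^{-1}\Lambda=\{u':uu'\in\Lambda\}$. There are finitely many, and each is closed under rewriting. Assign them as follows.

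- The database element reached after the prefix $u$ has value $u^{-1}\Lambda$.
- The null of a rule $c\to ab$ has value $a^{-1}\mathrm{val}(x)$.
- The nulls of a bridge family have the value of its first track variable.
- All other nulls have value $\emptyset$.

By induction on the valued chase, every atom $c(x,y)$, with $c$ a letter or $\varepsilon$, satisfies $c\cdot\mathrm{val}(y)\subseteq\mathrm{val}(x)$. For a rule $c\to ab$, this follows from closure under rewriting. For a bridge family satisfying $\mathsf{ok}$, the step conditions give $ab\cdot\mathrm{val}(y)\subseteq\mathrm{val}(x)$, and closure under rewriting gives the claim for the new atoms.

Consequently every $\mathsf{Start}$ element has a value contained in $\Lambda$. The value of the $\mathsf{End}$ element contains $\varepsilon\notin\Lambda$. So $\mathsf{Goal}$ is never derived.

The same argument applies when the bridges (1) are themselves taken as rules, as claimed in Example 2.

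**Case 2: $\sigma$ has a link with $\delta=1$ and weight at least $2$.**

Then $\ell\ge3$. Feed all components of $\sigma$ from $\mathsf{dom}$, and project a head atom containing the link. This gives a relation $U(x,y)$ that holds for all pairs in $\mathsf{dom}$.

View the tape as two stacks, each an infinite word that is eventually blank. We may assume that in each step the machine pops a letter from the stack specified by its state, and pushes a letter onto the other stack. Reversing direction then costs one extra step.

Let $c(f,y)$ mean that stack $f$ is $c$ on top of $y$. For a transition $\tau$ that goes from state $q$ to $q'$, pops $a$ on the left and pushes $c$ on the right, take
$$\begin{aligned}
U(x,y)&\to\exists f\ W_\tau(x,y,f)\wedge c(f,y)\wedge r_\tau(x,f),\\
r_\tau(x,f)\wedge\mathsf{Acc}_{q'}(v,f)\wedge a(x,v)&\to\mathsf{mark}_\tau(f),\\
W_\tau(x,y,f)\wedge\mathsf{mark}_\tau(f)&\to\mathsf{Acc}_q(x,y).
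\end{aligned}$$
The first and third rules are guarded. The second is simulated exactly by Lemma 8 with $d=2$ and $s=1$, taking $r_1$ to be the converse of $\mathsf{Acc}_{q'}$. Transitions that pop on the right are symmetric.

For accepting $q$, add $U(x,y)\to\mathsf{Acc}_q(x,y)$. For the initial state $q_0$, add $\mathsf{Init}(x,y)\wedge\mathsf{Acc}_{q_0}(x,y)\to\mathsf{Goal}(x)$. The database contains the two initial stacks, as paths ending in a blank loop, with $\mathsf{Init}$ on their tops.

Suppose the input is accepted. Backward induction along the run shows that in every model, $\mathsf{Acc}_q(x,y)$ holds whenever paths from $x$ and $y$ spell the stacks of a configuration of the run with state $q$. So $\mathsf{Goal}$ is entailed.

Suppose the input is rejected. Use as values the finitely many suffixes of the stacks in the run, together with $\bot$. Database elements have the stacks that they spell. The null $f$ above has value $c\cdot\mathrm{val}(y)$ if that is a value, and $\bot$ otherwise. Other nulls have value $\bot$. Thus $a(x,v)$ and $\mathrm{val}(x)\ne\bot$ imply $\mathrm{val}(x)=a\cdot\mathrm{val}(v)$.

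We show by induction that if $\mathsf{Acc}_q(x,y)$ is derived, then $(\mathrm{val}\,x,q,\mathrm{val}\,y)$ is not in the run. This is clear for accepting $q$. Otherwise the atom comes from a marked $f$. So $a(x',v)$ and $\mathsf{Acc}_{q'}(v,f)$ were derived earlier, for some $x'$ with the same value as $x$. If the configuration were in the run, its successor would be $(\mathrm{val}\,v,q',\mathrm{val}\,f)$, against the induction hypothesis. Hence $\mathsf{Goal}$ is never derived. This proves Theorem 4. ∎

### 4.5 Concluding remarks

For constant-free, equality-free shape languages containing the guarded TGDs, the unguarded triangle is the only obstacle to decidability and to finite controllability. One must, however, count triangles that close through the nulls of a head, and triangles that other rules detect by their cycles. The resulting criterion is effective: for finitely many added shapes, compute the largest winding number $\ell$ of an active component and test Definition 2.

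The classification does not cover classes defined by conditions on a whole rule set, such as weak acyclicity, stickiness or tameness, since these are not shape languages.
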